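# Vanilla Gradient Descent for Tensor Network Completion: Exact Recovery from a Constant-Accuracy Start with O(n log n) Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the completion of an order-$d$ tensor of side $n$ in the Tucker, tensor-train, hierarchical Tucker and CP formats. For the tree formats, existing guarantees for gradient methods rely on penalties, projections or retractions. They also need about $n^{d/2}$ entries unless the initial error vanishes with $n$. We prove that neither is necessary. For fixed order, ranks, incoherence and conditioning, unmodified gradient descent on the cores converges linearly from $O(n\log n)$ random entries, which is optimal in $n$. The start may be any incoherent point that is independent of these entries and has small constant error. The theorem also covers stochastic gradient descent that reuses the entries in every epoch. Two polynomial-time guarantees without a warm start follow for tree networks: exact recovery from $O(n^{d/2})$ entries for $d\ge3$, with no logarithmic factor, and exact recovery from $O(n\log n)$ entries given weak side information.

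## I. Introduction

Low-rank tensor completion recovers a multiway array from a small fraction of its entries. It underlies context-aware recommendation [1] and knowledge graph embedding [2]. Let $T^\star\in\mathbb R^{[n]^d}$ be the target. Each entry belongs to the observed set $\Omega$ with probability $p$, so the expected sample size is $m=pn^d$. The usual approach writes a candidate tensor as the contraction $T(\theta)$ of a network of small cores $\theta$ and solves

$$
\min_\theta\ L_\Omega(\theta)=\frac1{2m}\sum_{e\in\Omega}\xi_e(\theta)^2,\qquad \xi_e(\theta)=T_e(\theta)-T^\star_e. \tag{1}
$$

The simplest solvers for (1) are gradient descent (GD) and stochastic gradient descent (SGD) on the cores. The theory for Tucker and tensor-train completion concerns more elaborate algorithms, which keep the cores well conditioned or incoherent by explicit intervention. This leaves two questions. Do the unmodified methods recover $T^\star$? How many entries do they need once a rough estimate is available?

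### A. Motivations

There are two obstacles. The first is sparsity. Suppose that $T^\star$ has entries $\pm1$, and let $\mathcal P_\Omega$ set the unobserved entries to zero. A single observation gives $p^{-1}\mathcal P_\Omega T^\star-T^\star$ spectral norm at least $1/p-1$, while $T^\star$ has Frobenius norm $n^{d/2}$. Arguments based on this spectral norm therefore stop at $m\asymp n^{d/2}$.

The second obstacle is symmetry. Inserting an invertible matrix and its inverse on an edge of the network leaves $T(\theta)$ unchanged. The loss is flat along this noncompact group, and GD does not commute with its action. Leave-one-out proofs usually show that two nearby runs contract after a rotation, and no such contraction holds here.

We show that contraction is not needed. Consider one residual, with values $\xi,\xi'$ at two bounded points that differ by $h$. Taylor expansion gives

$$
(\xi\nabla\xi-\xi'\nabla\xi')\cdot h\ \ge\ \tfrac12(\xi-\xi')^2-O\big(|\xi||h|^2+|h|^4\big).
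$$

Thus two runs separate at a rate governed by the residual of one run and by their *squared* distance. Deleting the observations in one slice of the tensor creates a squared distance of order at most $1/\log n$. The runs then stay close for time $\log n$, after which the mean-square error is small enough to control every row.

### B. Contributions

1. We prove linear convergence of unregularized GD and multi-pass SGD for every tree tensor network, and for CP models with well-conditioned factors. The sample size is $O(n\log n)$. The step size and the permitted initial error do not depend on $n$.
2. For tree networks, we turn any estimate of small constant error into exact recovery. This gives sample size $O(n^{d/2})$ for $d\ge3$, and $O(n\log n)$ with weak side information.

### C. Related Work

For Tucker completion, Xia and Yuan [3] use penalized descent on Grassmannians, and Tong et al. [4] use preconditioning and projection. Wang, Chen and Wei [5] analyze a Riemannian method of order three without incoherence projections. For tensor trains, Cai, Li and Xia [6] use Riemannian descent with trimming. These guarantees need $n^{d/2}$ entries times logarithmic factors. Budzinskiy and Zamarashkin [7] prove Riemannian convergence from fewer entries, in a neighborhood that shrinks with the sampling rate.

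For symmetric CP tensors of order three, Cai, Li, Poor and Chen [8] analyze vanilla GD with $n^{3/2}\,\mathrm{polylog}\,n$ entries. Luo, Ma, Stephan and Zhu [9] initialize with a nonuniform sampling design and show that existing refinement methods then need only $n\,\mathrm{polylog}\,n$ uniform entries. These are the closest results for tensors. The symmetric CP model has no continuous symmetry, so the second obstacle does not arise there.

Barak and Moitra [10] give evidence that noisy completion of order three is computationally hard well below $n^{3/2}$ entries. Montanari and Sun [11] obtain approximate recovery from $n^{d/2}\,\mathrm{polylog}\,n$ entries by unfolding. Stephan and Zhu [12] remove the logarithms for weak recovery. With weak side information, Yu and Xi [13] obtain consistent estimation from $n^{1+\gamma}$ entries for any fixed $\gamma>0$.

For matrices, Ma, Wang, Chi and Chen [14] developed the leave-one-out analysis of GD. Balancing penalties were removed by Ma, Li and Chi [15] for sensing, and by Zhang et al. [16] for completion with a step size of order $n^{-1/2}$. We use the observation in [15], [16] that linear convergence limits the total drift along the symmetry group. Cui and Xu [17] give a general framework for unregularized matrix estimation. The SGD guarantees in [18] use a penalty, and those in [19] use a fresh entry at each step. Our comparison of two runs follows the stability method of [20], with expansion controlled by residuals as in [21].

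### D. Organization

Section II describes the models and the algorithm. Section III states the guarantees and outlines the proof, and Section IV concludes. Complete proofs are in the appendices.

## II. Algorithms

A *tree network* is a rooted tree with at most $2d$ nodes, where $d\ge2$. Exactly $d$ nodes, including all leaves, are *visible*, and each carries one mode of the tensor. The edge from a node $a$ to its parent has dimension $r_a\le r$. The core at a node has one index for each incident edge, and an index in $[n]$ if the node is visible. Summing over all edge indices gives $T(\theta)$.

A star with a hidden center is the Tucker format, a path is the tensor train, and a binary tree is the hierarchical Tucker format. Two visible nodes give matrix factorization. We also treat the *CP model* $T(\theta)=\sum_{j=1}^r x_{1,j}\otimes\cdots\otimes x_{d,j}$ for $d\ge3$, whose visible cores are its $d$ factor matrices.

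Let $V=[d]\times[n]$. For $v=(k,i)$, the *row* $\theta_v$ is the $i$th slice of the core that carries mode $k$. The block $\theta_0$ collects the hidden cores, if any. With $|\cdot|$ the Euclidean norm, define

$$
\|\theta\|^2=|\theta_0|^2+\frac1n\sum_{v\in V}|\theta_v|^2,\qquad
\|\theta\|_\infty=\max_{v\in V\cup\{0\}}|\theta_v|,\qquad
\|T\|^2=n^{-d}\sum_eT_e^2 .
$$

To *normalize* an array, divide it by $\sqrt n$ for each of its indices in $[n]$. Both norms $\|\cdot\|$ are Frobenius norms of normalized arrays.

Identify $e=(i_1,\dots,i_d)$ with $\{(1,i_1),\dots,(d,i_d)\}$, and put

$$
\bar e=e\cup\{0\},\qquad \Omega_v=\{e\in\Omega:v\in\bar e\},\qquad g_{e,v}=\partial T_e/\partial\theta_v .
$$

Let $m_0=m$ and $m_v=D:=m/n$ for $v\in V$. For a batch $\mathcal S\subseteq\Omega$, the gradient with respect to $\|\cdot\|$ is

$$
(\nabla L_{\mathcal S}(\theta))_v=\frac1{m_v}\sum_{e\in\mathcal S\cap\Omega_v}\xi_e(\theta)\,g_{e,v}(\theta). \tag{2}
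$$

A step along (2) is an ordinary Euclidean gradient step on the normalized cores.

**Algorithm 1: Vanilla gradient method**

> **Input:** a start $\theta^0$, a step size $\eta$, and a schedule consisting of an ordered partition $(\mathcal I_{t,b})_b$ of $[n]^d$ for each epoch $t$.
>
> **For** $t=0,1,\dots$:
> 1. Set $\vartheta=\theta^t$.
> 2. For each $b$ in order, set $\vartheta\leftarrow\vartheta-\eta\nabla L_{\Omega\cap\mathcal I_{t,b}}(\vartheta)$.
> 3. Set $\theta^{t+1}=\vartheta$.

A partition with one part gives GD. Partitions into singletons give cyclic SGD, shuffle-once SGD and random reshuffling. Only the order induced on $\Omega$ has to be generated.

For a tree network, the hierarchical SVD [22] converts a tensor $S$ into cores. Let $S^{(a)}$ be its normalized unfolding whose rows are indexed by the modes in the subtree of $a$. Let $U_a$ be an orthonormal basis of the leading $r_a$-dimensional left singular space. At the root, let $U_a$ be the normalized vectorization of $S$. The normalized core at $a$ is

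$$
\mathbf U_a^\top U_a,\qquad\text{where}\quad \mathbf U_a=I_n\otimes\bigotimes_{c\text{ child of }a}U_c . \tag{3}
$$

The factor $I_n$ is omitted at hidden nodes.

## III. Convergence Guarantees

Fix $\mu,\kappa\ge1$ and put $B=2\mu\kappa\sqrt{2dr}$. Throughout, a *constant* is a number between $(2\mu\kappa r)^{-c(d)}$ and $(2\mu\kappa r)^{c(d)}$ that does not depend on $n$, $p$ or $\eta$. Here $c(d)$ depends only on $d$. The symbols $\lesssim$ and $O(\cdot)$ hide constants.

**Assumption 1 (Sampling).** Entries are observed independently with probability $p$. The schedule is independent of $\Omega$.

**Assumption 2 (Incoherence and conditioning).** One of the following holds.

- *Tree network.* We have $\max_e|T^\star_e|\le\mu$. For each non-root node $a$, the unfolding $T^{\star(a)}$ has rank $r_a$, and its nonzero singular values are at least $1/\kappa$. We let $\theta^\star$ be any output of (3) on $T^\star$.
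- *CP model.* We have $T^\star=T(\theta^\star)$ and $\|\theta^\star\|_\infty\le\mu$. Each normalized factor matrix has all $r$ singular values in $[1/\kappa,\kappa]$.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$ with the following property. Suppose that*

$$
n\ge C,\qquad m\ge Cn\log n,\qquad 1/n\le\eta\le1/C .
$$

*Let $\theta^0$, $\theta^\star$ and the schedule be jointly independent of $\Omega$, with*

$$
\|\theta^0-\theta^\star\|\le1/C,\qquad \|\theta^0\|_\infty\le B. \tag{4}
$$

*Then, with probability at least $1-n^{-10}$, Algorithm 1 satisfies*

$$
\|T(\theta^t)-T^\star\|\le(1-\eta/C)^t\,\|T(\theta^0)-T^\star\|,\qquad \|\theta^t\|_\infty\le8B \tag{5}
$$

*for all $t\ge0$. The cores converge to an exact representation of $T^\star$.*

Condition (4) allows a small constant fraction of the rows to be entirely wrong. With $\eta=1/C$ and $m\asymp n\log n$, reaching error $\gamma$ takes $O(n\log n\log(1/\gamma))$ arithmetic operations after initialization. To our knowledge, the guarantee for unregularized multi-pass SGD is new even for matrices.

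The sample size is optimal in $n$. If $m\le\frac12n\log n$, some slice is unobserved with probability tending to one. Changing the sign of that slice in a rank-one $\pm1$ tensor preserves the observations and moves the cores by only $2/\sqrt n$. A constant-accuracy start cannot distinguish the two targets.

The next theorem supplies the start. Vectors $s_1,\dots,s_d\in[-1,1]^n$ are *weak side information* if the following holds for every mode $k$, with $k+1$ taken cyclically. Average $T^\star$ against $s_j$ in all modes $j\notin\{k,k+1\}$. The resulting $n\times n$ matrix $M_k$ has the same rank as the mode-$k$ unfolding of $T^\star$, and its nonzero singular values are at least $n/\kappa$.

For $d=2$ this is automatic. For well-conditioned CP factors whose column means are bounded away from zero, the all-ones vectors qualify with a suitable $\kappa$.

**Theorem 2.** *Consider a tree network under Assumptions 1 and 2, with $\eta$ as in Theorem 1. There is a constant $C'$ such that the following statements hold for $n\ge C'$.*

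1. *If $\|S-T^\star\|\le1/C'$, then clipping $S$ to $[-\mu,\mu]$ and applying (3) gives a start that satisfies (4) for some choice of $\theta^\star$.*
2. *Suppose either that $d\ge3$ and $m\ge C'n^{d/2}$, or that weak side information is given and $m\ge C'n\log n$. Then a polynomial-time procedure computes such an $S$ from subsamples of $\Omega$, and Algorithm 1 on an independent subsample satisfies (5), with overall probability at least $1-1/n$.*

The first case of part 2 removes the logarithmic factors from the exact recovery guarantees in [3]–[6]. The second gives exact recovery at the optimal order in $n$, from side information of the kind used in [13]. We do not claim improved dependence on $r$, $\mu$ or $\kappa$.

### A. Proof Roadmap

**Alignment.** We compare each iterate with a nearby exact solution. Let $J$ be the derivative of $T$ at $\theta^\star$.

**Lemma 1.** *We have $T(\theta^\star)=T^\star$ and $\|\theta^\star\|_\infty\le B$. If $h$ is supported on one row, then $\|Jh\|\gtrsim\|h\|$. On a $\|\cdot\|$-ball of constant radius about $\theta^\star$, there is a continuous map $\pi$ with $\pi(\theta^\star)=\theta^\star$, $T(\pi(\theta))=T^\star$, and*

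$$
\|\pi(\theta)-\pi(\theta')\|_\infty\lesssim\|\theta-\theta'\|,\qquad
\|\theta-\pi(\theta)\|\lesssim\|T(\theta)-T^\star\|. \tag{6}
$$

Write $\delta^t=\theta^t-\pi(\theta^t)$ and $\rho_t=\|\delta^t\|$.

**Leave-one-out sequences.** For $v\in V$, let $\theta^{t,v}$ be the run on $\Omega\setminus\Omega_v$, with the same start, schedule and weights $m_u$. This run is independent of $\Omega_v$ and never updates row $v$. Let $h^{t,v}$ be $\theta^t-\theta^{t,v}$ with block $v$ set to zero. Excluding this block matters, because only the other blocks are weakly affected by $\Omega_v$.

**Induction.** Let $c_0\le1$ be a constant fixed in Appendix A, and set

$$
\ell=\log n,\qquad q=1-c_0\eta,\qquad \lambda_t=q^t+1/\ell,\qquad t_\star=\lceil\ell/(c_0\eta)\rceil .
$$

Then

$$
\lambda_t\le2,\qquad q^{t_\star}\le1/n,\qquad \eta\sum_{t<t_\star}\lambda_t\lesssim1. \tag{7}
$$

We use a small constant $\varepsilon$, chosen after all hidden constants, none of which depends on it.

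**Hypothesis 1.** At epoch $t$:

- **(a)** $\|T(\theta^t)-T^\star\|\le q^t\|T(\theta^0)-T^\star\|$ and $\|\theta^t-\theta^\star\|\le\sqrt\varepsilon$.
- **(b)** $\|\delta^t\|_\infty\le3B\lambda_t$.
- **(c)** If $t\le t_\star$, then $n\|h^{t,v}\|^2\le\varepsilon/\ell$ for every $v\in V$.

These bounds imply that the rows observed together with any given row have small average error. Since each entry is linear in each row, this suffices to linearize an epoch, even when some rows have large errors. The linearization yields (a) and (b) at the next epoch. An energy estimate yields (c).

## IV. Conclusion

Unmodified GD and multi-pass SGD complete tree networks and well-conditioned CP tensors from $O(n\log n)$ entries after a constant-accuracy start. For these models, any larger sample requirement of efficient algorithms comes from initialization alone. Our analysis assumes exact ranks and noiseless entries, and it uses separate samples for the start. Noise, overestimated ranks and random initialization are not covered.

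## Appendix A: Proof of Theorem 1

Condition on $\theta^0$, $\theta^\star$ and the schedule. Given $\varepsilon$, choose $C$ so that $D/\ell$ is sufficiently large and

$$
\eta\le\varepsilon,\qquad\|\theta^0-\theta^\star\|\le\varepsilon,\qquad n^{-1/2}\le\varepsilon^2/(3\ell). \tag{8}
$$

For a parameter vector $h$, let $\mathsf a(h)=(|h_v|)_v$ be its vector of block norms. For a nonnegative vector $z$ on $V\cup\{0\}$, define

$$
z[e]=\sum_{u\in\bar e}z_u,\qquad z[e\setminus v]=z[e]-z_v\quad(v\in e),\qquad z[e\setminus0]=z[e].
$$

The last convention reflects that $T_e$ is linear in each row but need not be linear in $\theta_0$.

The Frobenius norm of a contraction is at most the product of the Frobenius norms of its cores. Hence the first two derivatives of $T$ are bounded by constants on the unit $\|\cdot\|$-ball about $\theta^\star$. For the same reason, if $\|\theta\|_\infty,\|\theta'\|_\infty\le10B$ and $z=\mathsf a(\theta-\theta')$, then

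$$
|\xi_e|+|g_{e,v}|\lesssim1,\qquad |\xi_e(\theta)-\xi_e(\theta')|\lesssim z[e],\qquad |g_{e,v}(\theta)-g_{e,v}(\theta')|\lesssim z[e\setminus v]. \tag{9}
$$

Write $g^\star_{e,v}=g_{e,v}(\theta^\star)$ and define

$$
(\widehat Hh)_v=\frac1{m_v}\sum_{e\in\Omega_v}g^\star_{e,v}\sum_{u\in\bar e}g^\star_{e,u}\cdot h_u,\qquad H=\mathbb E\widehat H=J^*J .
$$

Let $z^{t,v}$ be the coordinatewise minimum of $\mathsf a(\theta^{t,v}-\pi(\theta^{t,v}))$ and $3B\lambda_t$. Set $z^{t,v}=0$ if $\theta^{t,v}$ is outside the domain of $\pi$.

**Lemma 2.** *With probability at least $1-n^{-10}$, all of the following hold.*

- **(E1)** $|\Omega_v|\le2m_v$ for every block $v$.
- **(E2)** $N_{uv}:=|\Omega_u\cap\Omega_v|\le\varepsilon^2D/\ell$ for distinct $u,v\in V$.
- **(E3)** $\|\widehat H-H\|_{\rm op}\le\varepsilon$.
- **(E4)** $D^{-1}\sum_{e\in\Omega_v}z^{t,v}[e\setminus v]^2\lesssim\|z^{t,v}\|^2+\varepsilon^2\lambda_t^2$ for all $v\in V$ and $t<t_\star$.

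The rest of this appendix is deterministic on this event. By (E1) and Cauchy–Schwarz, for every $\mathcal S\subseteq\Omega$ and all vectors $y_{e,v}$,

$$
\frac1m\sum_{e\in\Omega}z[e]^2\lesssim\|z\|^2,\qquad
\Big\|\Big(\frac1{m_v}\sum_{e\in\mathcal S\cap\Omega_v}y_{e,v}\Big)_v\Big\|^2\le\frac2m\sum_{e\in\mathcal S}\sum_{v\in\bar e}|y_{e,v}|^2. \tag{10}
$$

In particular, the map $(Pz)_v=m_v^{-1}\sum_{e\in\Omega_v}z[e]$ is bounded by a constant in both norms. Define the *neighborhood error*

$$
\alpha(z)=\max_{v\in V\cup\{0\}}\Big(\frac1{m_v}\sum_{e\in\Omega_v}z[e\setminus v]^2\Big)^{1/2}.
$$

It is monotone and subadditive, and $\alpha(z)\lesssim\|z\|_\infty$.

Hypothesis 1 holds at $t=0$, because $\|\pi(\theta^0)\|_\infty\le2B$ and $h^{0,v}=0$. Assume that it holds through epoch $t$. Lemma 1 gives

$$
\rho_t\lesssim\varepsilon q^t,\qquad \|\pi(\theta^t)-\theta^\star\|_\infty\lesssim\sqrt\varepsilon,\qquad\|\theta^t\|_\infty\le8B. \tag{11}
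$$

If $t\le t_\star$, part (c) also gives $\|\theta^{t,v}\|_\infty\le9B$. While a run stays in the $\|\cdot\|_\infty$-ball of radius $10B$, (9) and (E1) bound the total movement of each block in an epoch by $O(\eta)\le1$. Induction over the batches shows that these runs stay in that ball throughout epoch $t$. Thus (9) applies at every intermediate step used below.

**Lemma 3.** $\alpha(\mathsf a(\delta^t))\lesssim\varepsilon\lambda_t$.

*Proof.* If $t\ge t_\star$, then $\|\delta^t\|_\infty\le\sqrt n\rho_t\lesssim\varepsilon/\sqrt n$, which suffices. Suppose that $t<t_\star$. The term $v=0$ in $\alpha$ is $O(\rho_t)$ by (10).

Fix $v\in V$, and write $h=h^{t,v}$ and $z=z^{t,v}$. Part (c) and the boundedness of row $v$ give $\|\theta^t-\theta^{t,v}\|\lesssim n^{-1/2}$. So $\pi(\theta^{t,v})$ is defined and is within $O(n^{-1/2})$ of $\pi(\theta^t)$ in $\|\cdot\|_\infty$. It follows that $\|z\|\lesssim\rho_t+n^{-1/2}$ and

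$$
|\delta^t_u|\le z_u+|h_u|+O(n^{-1/2})\qquad(u\ne v).
$$

The last inequality follows from (b) when $z_u=3B\lambda_t$, and from the triangle inequality otherwise.

By (E4), (8) and (11), the first and third terms contribute $O(\varepsilon\lambda_t)$ to the term $v$ of $\alpha$. For the second, (E1), (E2) and (c) give

$$
\frac1D\sum_{e\in\Omega_v}\mathsf a(h)[e\setminus v]^2
\lesssim|h_0|^2+\sum_{u\in V\setminus\{v\}}\frac{N_{uv}}D|h_u|^2
\le\Big(\frac1n+\frac{\varepsilon^2}\ell\Big)n\|h\|^2
\lesssim\frac{\varepsilon^3}{\ell^2}.
$$

Since $\lambda_t\ge1/\ell$, the claim follows. ∎

Let $\vartheta^b$ denote the successive iterates within epoch $t$, including both endpoints. Taking maxima coordinatewise, put

$$
y=\max_b\mathsf a(\vartheta^b-\theta^t),\qquad w=\mathsf a(\delta^t)+y .
$$

**Lemma 4.** *We have $\|w\|_\infty\lesssim\lambda_t$ and $\alpha(w)\lesssim\varepsilon\lambda_t$. Moreover,*

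$$
\theta^{t+1}-\theta^t=-\eta\widehat H\delta^t+\eta\zeta,\qquad
\|\zeta\|\lesssim\sqrt\varepsilon\rho_t,\qquad\|\zeta\|_\infty\lesssim\sqrt\varepsilon\lambda_t. \tag{12}
$$

*Proof.* Since $\pi(\theta^t)$ is exact, $|\xi_e(\vartheta^b)|\lesssim w[e]$. Summing the updates gives $y\lesssim\eta P(\mathsf a(\delta^t)+y)$ coordinatewise. For small $\eta$ we can absorb the last term, so

$$
\|y\|\lesssim\eta\rho_t,\qquad\|y\|_\infty\lesssim\eta\lambda_t .
$$

Together with Lemma 3 and $\eta\le\varepsilon$, this proves the claims about $w$. It also gives $\|w\|\lesssim\rho_t$.

Suppose that $e$ is processed at $\vartheta^b$. On the segment from $\pi(\theta^t)$ to $\vartheta^b$, (9) and (11) give $|g_{e,u}-g^\star_{e,u}|\lesssim\sqrt\varepsilon+w[e\setminus u]$. Integrating along this segment yields

$$
\Big|\xi_e(\vartheta^b)-\sum_{u\in\bar e}g^\star_{e,u}\cdot\delta^t_u\Big|
\lesssim y[e]+\sqrt\varepsilon\,w[e]+\sum_{u\in\bar e}w_u\,w[e\setminus u].
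$$

Fix $v\in\bar e$. Each term of the last sum is at most $w[e]\,w[e\setminus v]$. For $u=v$ this is immediate, and for $u\ne v$ we have $w_u\le w[e\setminus v]$. Hence

$$
\Big|\xi_e(\vartheta^b)g_{e,v}(\vartheta^b)-g^\star_{e,v}\sum_{u\in\bar e}g^\star_{e,u}\cdot\delta^t_u\Big|
\lesssim y[e]+\big(\sqrt\varepsilon+w[e\setminus v]\big)w[e].
$$

Summing over $\Omega_v$ and applying Cauchy–Schwarz, we obtain

$$
|\zeta_v|\lesssim(Py)_v+\big(\sqrt\varepsilon+\alpha(w)\big)\Big(\frac1{m_v}\sum_{e\in\Omega_v}w[e]^2\Big)^{1/2}.
$$

The two bounds in (12) now follow from (10) and (E1). ∎

### A. Inductive Step for Hypothesis 1(a)

Let $F(\theta)=\frac12\|T(\theta)-T^\star\|^2$. Both $\theta^t$ and $\pi(\theta^t)$ are within $O(\sqrt\varepsilon)$ of $\theta^\star$. Therefore

$$
T(\theta^t)-T^\star=J\delta^t+O(\sqrt\varepsilon\rho_t),\qquad
\nabla F(\theta^t)=H\delta^t+O(\sqrt\varepsilon\rho_t).
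$$

By (6), $\|J\delta^t\|\gtrsim\rho_t$. Also $\rho_t\|H\delta^t\|\ge\|J\delta^t\|^2$ and $F(\theta^t)\lesssim\rho_t^2$. Thus $\|H\delta^t\|\gtrsim\rho_t$, and $\|H\delta^t\|^2\ge2c_1F(\theta^t)$ for a constant $c_1$.

By (12) and (E3), $\theta^{t+1}-\theta^t=-\eta H\delta^t+O(\eta\sqrt\varepsilon\rho_t)$. Smoothness of $F$ gives

$$
F(\theta^{t+1})\le F(\theta^t)-\eta\|H\delta^t\|^2+O\big((\eta\sqrt\varepsilon+\eta^2)\rho_t^2\big)\le(1-c_1\eta)F(\theta^t).
$$

By Lemma 1, the diagonal blocks satisfy $H_{vv}\succeq c_2I$ for all $v\in V$ and a constant $c_2$. Both $c_1$ and $c_2$ depend only on Lemma 1 and the derivative bounds. Fix $c_0=\min(c_1,c_2,1)/4$. Then $1-c_1\eta\le q^2$, which proves the first claim of (a). The second follows from

$$
\|\theta^{t+1}-\theta^\star\|\le\varepsilon+O\Big(\eta\sum_{s\le t}\rho_s\Big)=O(\varepsilon)\le\sqrt\varepsilon. \tag{13}
$$

### B. Inductive Step for Hypothesis 1(b)

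For $v\in V$, Lemma 3 and Cauchy–Schwarz give

$$
(\widehat H\delta^t)_v=\widehat H_{vv}\delta^t_v+O(\varepsilon\lambda_t).
$$

By (E3), $\frac12c_2I\preceq\widehat H_{vv}\preceq O(1)I$. By (6), $\|\pi(\theta^{t+1})-\pi(\theta^t)\|_\infty\lesssim\eta\rho_t$. Substituting these bounds into (12),

$$
|\delta^{t+1}_v|\le(1-c_2\eta/2)\,3B\lambda_t+O(\eta\sqrt\varepsilon\lambda_t)\le3Bq\lambda_t\le3B\lambda_{t+1}.
$$

For the hidden block, part (a) at $t+1$ gives $|\delta^{t+1}_0|\le\rho_{t+1}=O(\varepsilon q^{t+1})\le3B\lambda_{t+1}$.

### C. Inductive Step for Hypothesis 1(c)

Let $t<t_\star$ and fix $v\in V$. Let $h^b$ be the difference of the two runs before batch $\mathcal S_b=\Omega\cap\mathcal I_{t,b}$, with block $v$ set to zero. Residuals and gradients below are evaluated when their entry is processed. Primes refer to the leave-one-out run. Then

$$
h^{b+1}=h^b-\eta A^b-\eta\Phi^b,
$$

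where $A^b_v=\Phi^b_v=0$ and, for $u\ne v$,

$$
A^b_u=\frac1{m_u}\sum_{e\in(\mathcal S_b\cap\Omega_u)\setminus\Omega_v}(\xi_eg_{e,u}-\xi'_eg'_{e,u}),\qquad
\Phi^b_u=\frac1{m_u}\sum_{e\in\mathcal S_b\cap\Omega_u\cap\Omega_v}\xi_eg_{e,u}.
$$

Put $\varphi=\sum_b\mathsf a(\Phi^b)$ and $\bar h=\max_b\mathsf a(h^b)$, where the maximum includes the end of the epoch.

*The deleted entries.* Lemma 4 gives $|\xi_e|\lesssim\lambda_t$. Hence $\varphi_0\lesssim\lambda_t/n$ and $\varphi_u\lesssim\lambda_tN_{uv}/D$ for $u\in V\setminus\{v\}$. The sum of these $N_{uv}$ is at most $2dD$, so (E2) yields

$$
n\|\varphi\|^2\lesssim\varepsilon^2\lambda_t^2/\ell. \tag{14}
$$

The entries in $A^b$ do not involve row $v$. Thus (9) gives $\bar h\le\mathsf a(h^{t,v})+O(\eta)P\bar h+\eta\varphi$. Absorbing the middle term and using (c) and (14), we get

$$
\|\bar h\|_\infty^2\le n\|\bar h\|^2\lesssim\varepsilon/\ell\le\varepsilon\lambda_t. \tag{15}
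$$

*The shared entries.* For $e\in\Omega\setminus\Omega_v$, write $\Delta_e=\xi_e-\xi'_e$. Then

$$
\xi_eg_{e,u}-\xi'_eg'_{e,u}=\Delta_eg'_{e,u}+\xi_e(g_{e,u}-g'_{e,u}),\qquad
\sum_{u\in\bar e}g'_{e,u}\cdot h^b_u=\Delta_e+O(\bar h[e]^2).
$$

Let $Q=m^{-1}\sum_{e\in\Omega\setminus\Omega_v}\Delta_e^2$. These identities, (9) and Young's inequality imply

$$
\sum_b\langle A^b,h^b\rangle\ge\frac Q2-\frac{O(1)}m\sum_{e\in\Omega}\Big(\bar h[e]^4+w[e]\sum_{u\in\bar e}\bar h_u\,\bar h[e\setminus u]\Big). \tag{16}
$$

By (10) and (15), the quartic terms contribute $O(\varepsilon\lambda_t\|\bar h\|^2)$.

The other terms are sums of monomials $w_j\bar h_u\bar h_{u'}$, with $u\ne u'$ or $u=u'=0$. In every case $w_j\le w[e\setminus u]$ or $w_j\le w[e\setminus u']$. Up to a constant, these terms therefore contribute at most

$$
\frac1m\sum_{e\in\Omega}\bar h[e]\sum_{u\in\bar e}\bar h_u\,w[e\setminus u]
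\lesssim\|\bar h\|\Big(\frac1m\sum_u\bar h_u^2\sum_{e\in\Omega_u}w[e\setminus u]^2\Big)^{1/2}
\le\alpha(w)\|\bar h\|^2.
$$

By Lemma 4, this is also $O(\varepsilon\lambda_t\|\bar h\|^2)$. Applying (10) to each batch gives

$$
\sum_b\|A^b\|^2\lesssim Q+\lambda_t^2\|\bar h\|^2. \tag{17}
$$

*The energy estimate.* Squaring $h^{b+1}+\eta\Phi^b=h^b-\eta A^b$ shows that

$$
\|h^{b+1}\|^2\le\|h^b\|^2-2\eta\langle A^b,h^b\rangle+\eta^2\|A^b\|^2-2\eta\langle\Phi^b,h^{b+1}\rangle .
$$

Sum over $b$ and use (16), (17) and $\eta\le\varepsilon$. The coefficient of $Q$ is $-\eta+O(\eta^2)\le0$, so

$$
\|h^{t+1,v}\|^2\le\|h^{t,v}\|^2+O(\eta\varepsilon\lambda_t)\|\bar h\|^2+2\eta\|\varphi\|\|\bar h\|.
$$

By (14) and (15),

$$
n\|h^{t+1,v}\|^2\le n\|h^{t,v}\|^2+O(\eta\lambda_t\varepsilon^{3/2}/\ell).
$$

The same inequality holds at all earlier epochs. Summing it and using (7) gives $n\|h^{t+1,v}\|^2=O(\varepsilon^{3/2}/\ell)\le\varepsilon/\ell$.

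This closes the induction and proves (5). The increments $\|\theta^{t+1}-\theta^t\|\lesssim\eta\rho_t$ are summable, so the cores converge. Their limit is exact by (5). ∎

## Appendix B: Auxiliary Lemmas

**Lemma 5 (Matrix Bernstein inequality [23]).** *Let $Z_i$ be independent centered $n_1\times n_2$ matrices with $\|Z_i\|_{\rm op}\le b$. Suppose that $\sum_i\mathbb EZ_iZ_i^\top$ and $\sum_i\mathbb EZ_i^\top Z_i$ have operator norm at most $\nu$. Then, with probability at least $1-(n_1+n_2)\exp(-x)$,*

$$
\Big\|\sum_iZ_i\Big\|_{\rm op}\le\sqrt{2\nu x}+2bx/3 .
$$

In particular, a sum $X$ of independent variables in $[0,b]$ is at most $2\mathbb EX+2bx$ with probability at least $1-2\exp(-x)$. For binomial $X$ and $x\ge\mathbb EX$, we also use the Chernoff bound $\mathbb P(X\ge x)\le(3\mathbb EX/x)^x$.

**Lemma 6 (Grothendieck's inequality; see [24]).** *If $X\succeq0$ and $X_{ii}\le\mu^2$ for all $i$, then every real $n\times n$ matrix $Z$ satisfies*

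$$
|\operatorname{tr}(Z^\top X)|\le2\mu^2\max_{s,s'\in\{\pm1\}^n}|s^\top Zs'| .
$$

## Appendix C: Proofs of the Lemmas for Theorem 1

### A. Proof of Lemma 1

All matrices in this proof are normalized.

*Tree networks.* Write $\theta_{[a]}$ for the core at $a$, as a matrix whose columns are indexed by its parent edge. Define the subtree contractions recursively by $U_a(\theta)=\mathbf U_a(\theta)\theta_{[a]}$, with $\mathbf U_a(\theta)$ formed from the children as in (3). At the root this is $T(\theta)$.

Let $U_a^\star$ be the matrices used in (3) for $T^\star$. Projecting the modes in the subtree of a child $c$ onto the range of $U_c^\star$ fixes $T^\star$. Hence the range of $U_a^\star$ lies in that of $\mathbf U_a^\star$. Induction from the leaves gives $U_a(\theta^\star)=U_a^\star$, and so $T(\theta^\star)=T^\star$.

For non-root $a$, the SVD gives $U_a^\star=T^{\star(a)}Z$ with $\|Z\|_{\rm op}\le\kappa$. If $a$ is visible, the rows of $T^{\star(a)}$ with a fixed value of its mode index have Frobenius norm at most $\mu/\sqrt n$. By (3), the corresponding unnormalized row of $\theta^\star$ has norm at most $\mu\kappa$. At a visible root the bound is $\mu$. Each hidden core has norm at most $\max(\sqrt r,\mu)$. Thus $\|\theta^\star\|_\infty\le B$.

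If $h$ changes only the core at a non-root node $a$, then

$$
(Jh)^{(a)}=\mathbf U_a^\star\,h_{[a]}\,U_a^{\star\top}T^{\star(a)},
$$

so $\|Jh\|\ge\|h\|/\kappa$. At the root, $\|Jh\|=\|h\|$.

For invertible matrices $\Gamma=(\Gamma_a)$ with $\Gamma_{\rm root}=1$, define

$$
(\Gamma\cdot\theta)_{[a]}=\Big(I\otimes\bigotimes_{c\text{ child of }a}\Gamma_c^{-1}\Big)\theta_{[a]}\Gamma_a .
$$

This operation is linear in $\theta$ and acts on each row separately. It satisfies $U_a(\Gamma\cdot\theta)=U_a(\theta)\Gamma_a$, so it preserves $T$. For non-root $a$, set $\Gamma_a(\theta)=U_a^{\star\top}U_a(\theta)$, and let

$$
\pi(\theta)=\Gamma(\theta)\cdot\theta^\star .
$$

The map $\Gamma$ has a constant Lipschitz bound near $\theta^\star$, and $\Gamma_a(\theta^\star)=I$. On a ball of small constant radius, $\|\Gamma_a-I\|_{\rm op}\le1/2$ and $\|T(\theta)-T^\star\|\le1/(2\kappa)$. Since $\|\theta^\star\|_\infty\le B$, the first bound in (6) follows.

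For the second, put $\theta'=\Gamma(\theta)^{-1}\cdot\theta$ and $S=T(\theta)$. For non-root $a$ we have $U_a^{\star\top}U_a(\theta')=I$, and the columns of $S^{(a)}$ lie in the range of $U_a(\theta')$. Hence $S^{(a)}=U_a(\theta')U_a^{\star\top}S^{(a)}$, which gives

$$
\big(U_a(\theta')-U_a^\star\big)U_a^{\star\top}S^{(a)}=(I-U_a^\star U_a^{\star\top})\big(S^{(a)}-T^{\star(a)}\big).
$$

The $r_a$th singular value of $U_a^{\star\top}S^{(a)}$ is at least $1/(2\kappa)$. Therefore $\|U_a(\theta')-U_a^\star\|_F\le2\kappa\|S-T^\star\|$, and this holds trivially at the root. Finally, $\theta'_{[a]}=\mathbf U_a^{\star\top}U_a(\theta')$, so $\|\theta'-\theta^\star\|\lesssim\|S-T^\star\|$. Applying $\Gamma(\theta)$ proves (6).

*CP model.* Let $y_{k,j}$ be the $j$th row of the pseudoinverse of the $k$th true factor. Then $|y_{k,j}|\le\kappa$ and $y_{k,j}\cdot x^\star_{k,j'}=\mathbf 1_{j=j'}$. Set

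$$
\Gamma_{k,j}=y_{k,j}\cdot x_{k,j}\quad(k<d),\qquad\Gamma_{d,j}=\prod_{k<d}\Gamma_{k,j}^{-1}.
$$

Let $\Gamma$ act by scaling columns, and again put $\pi(\theta)=\Gamma(\theta)\cdot\theta^\star$. The first bound in (6) follows as before.

For any $h$, contract $Jh$ with $y_{l,j}$ in every mode $l\ne k$. Since $d\ge3$, only component $j$ survives, and the result is

$$
h_{k,j}+\Big(\sum_{l\ne k}y_{l,j}\cdot h_{l,j}\Big)x^\star_{k,j}.
$$

This proves $\|h\|\lesssim\|Jh\|$ when $h$ changes one factor. For $h=\Gamma(\theta)^{-1}\cdot\theta-\theta^\star$, we have $y_{l,j}\cdot h_{l,j}=0$ for $l<d$. Taking first $k=d$ and then $k<d$ gives

$$
\|h\|\lesssim\|Jh\|\le\|T(\theta)-T^\star\|+O(\|h\|^2).
$$

Since $\|h\|\lesssim\|\theta-\theta^\star\|$, the last term can be absorbed on a small ball. Applying $\Gamma(\theta)$ proves (6). ∎

### B. Proof of Lemma 2

For $v\in V$, the count $|\Omega_v|$ is binomial with mean $D$, so (E1) follows from Lemma 5. Summing over the rows of one mode gives (E1) for $v=0$.

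The count $N_{uv}$ is zero or binomial with mean $D/n$. Take $x=\varepsilon^2D/\ell\ge30$. By (8), the Chernoff bound is at most $(n^{-1/2})^{30}$. A union bound gives (E2).

Write $\widehat H=\sum_e\mathbf 1_{e\in\Omega}H_e$, where $\langle h,H_eh\rangle=m^{-1}(\sum_ug^\star_{e,u}\cdot h_u)^2$. Each $H_e$ is positive semidefinite with norm $O(1/D)$. Hence $p\sum_eH_e^2\preceq O(1/D)H$. The dimension is $O(n)$, so Lemma 5 gives $\|\widehat H-H\|_{\rm op}\lesssim\sqrt{\ell/D}$ with failure probability at most $n^{-11}$. This proves (E3).

For (E4), condition on $\Omega\setminus\Omega_v$, which determines $z^{t,v}$. The sum in (E4) then has independent terms in $[0,O(\lambda_t^2/D)]$ and mean at most $d\|z^{t,v}\|^2$. Apply Lemma 5 with $x=14\ell$. Since $\eta\ge1/n$, there are at most $n^3$ pairs $(t,v)$. The four failure probabilities sum to at most $n^{-10}$. ∎

## Appendix D: Proof of Theorem 2

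### A. From a Tensor Estimate to Cores

Clipping does not increase the error. So assume that $\max_e|S_e|\le\mu$ and $\|S-T^\star\|\le\gamma\le1/(2\kappa)$. For non-root $a$, the $r_a$th singular value of $S^{(a)}$ is at least $1/(2\kappa)$. Thus $U_a=S^{(a)}Z$ with $\|Z\|_{\rm op}\le2\kappa$. The row estimate in Lemma 1, with $2\kappa$ in place of $\kappa$, gives $\|\theta^0\|_\infty\le B$.

Let $\Pi^\star_a$ project onto the column space of $T^{\star(a)}$. Then

$$
\|(I-\Pi_a^\star)U_a\|_F=\|(I-\Pi_a^\star)(S^{(a)}-T^{\star(a)})Z\|_F\le2\kappa\gamma .
$$

Aligning principal vectors gives an orthonormal basis $U_a^\star$ of that space with $\|U_a-U_a^\star\|_F\le2\sqrt2\kappa\gamma$. With these bases, (3) gives $\|\theta^0-\theta^\star\|\lesssim\gamma$. This proves part 1.

### B. From Subspaces to a Tensor Estimate

Using auxiliary randomness, write $\Omega$ as the union of three independent Bernoulli samples $\Omega^1,\Omega^2,\Omega^3$ of rate $p'=1-(1-p)^{1/3}\ge p/3$. This is done by drawing the three indicators of each entry conditionally on their maximum.

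Every node has degree at most $d$, so each single-mode unfolding of $T^\star$ has rank at most $R=r^d$. Let $\gamma$ be a small constant. In the next two subsections we use $\Omega^1$ to construct orthogonal projectors $\Pi_k$ of rank at most $R$ such that

$$
\|(I-\Pi_k)\times_kT^\star\|\le\gamma\qquad(k\in[d]), \tag{18}
$$

with failure probability at most $n^{-2}$. Here $\times_k$ denotes action on mode $k$. Set

$$
\Pi=\Pi_1\otimes\cdots\otimes\Pi_d,\qquad S=\Pi\big(\mathcal P_{\Omega^2}T^\star/p'\big).
$$

Then $\|\Pi T^\star-T^\star\|\le d\gamma$. Conditionally on $\Omega^1$, independence of the entries gives

$$
\mathbb E\|S-\Pi T^\star\|^2\le\frac{\mu^2\operatorname{tr}\Pi}{p'n^d}\le\frac{3\mu^2R^d}m .
$$

For large $C'$, Markov's inequality gives $\|S-T^\star\|\le(d+1)\gamma$ with failure probability at most $1/(2n)$. For small enough $\gamma$, Subsection A gives a start satisfying (4). Theorem 1 on $\Omega^3$ then proves part 2. It remains to establish (18).

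### C. Subspaces from $O(n^{d/2})$ Entries

We combine a Gram matrix estimator, as in [11], with the semidefinite method of Guédon and Vershynin [24]. Let $\Lambda$ be a large constant, on which the hidden constants below do not depend. Thin $\Omega^1$ to rate $p_1=\sqrt\Lambda\,n^{-d/2}$. For $d\ge3$ and $n\ge\Lambda$, we have $p_1\le1/n$.

Fix $k$. Let $M$ be the unnormalized $n\times N$ mode-$k$ unfolding, where $N=n^{d-1}$, and let $G=MM^\top/N$. Put $\omega=p_1^2(1-p_1)^{n-2}$, so that $N\omega\ge\Lambda/(3n)$.

Start from $Y=0$. For each column $c$ with exactly two observations, in rows $i$ and $j$, add $M_{ic}M_{jc}/(N\omega)$ to both $Y_{ij}$ and $Y_{ji}$. Then $\mathbb EY$ is the off-diagonal part of $G$.

For sign vectors $s,s'$, the quantity $s^\top Ys'$ is a sum of independent column contributions. Each is $O(n/\Lambda)$, and their total variance is at most

$$
N\binom n2\omega\Big(\frac{2\mu^2}{N\omega}\Big)^2\lesssim\frac{n^3}\Lambda .
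$$

Apply Lemma 5 with $x=3n$ and take a union bound over the $4^n$ pairs. The diagonal of $G$ contributes at most $\mu^2n$. Hence, with probability at least $1-2\exp(-n)$,

$$
\max_{s,s'}|s^\top(Y-G)s'|\lesssim n^2/\sqrt\Lambda .
$$

Let $\widehat G$ be the Frobenius projection of $Y$ onto the convex set $\{X\succeq0:X_{ii}\le\mu^2\}$, which contains $G$. The optimality condition for the projection and Lemma 6 give

$$
\|\widehat G-G\|_F^2\le\operatorname{tr}\big((Y-G)(\widehat G-G)\big)\lesssim n^2/\sqrt\Lambda .
$$

The projection is a semidefinite program. Computing it to Frobenius accuracy $1$ takes polynomial time and preserves this bound.

Let $\Pi_k$ project onto the leading $R$ singular vectors of $\widehat G$. Since $G$ has rank at most $R$, we have $\|(I-\Pi_k)G\|_{\rm op}\le2\|\widehat G-G\|_{\rm op}$. Therefore

$$
\|(I-\Pi_k)\times_kT^\star\|^2=\frac1n\operatorname{tr}\big((I-\Pi_k)G\big)\le\frac{2R}n\|\widehat G-G\|_{\rm op}\lesssim\Lambda^{-1/4}.
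$$

A large constant $\Lambda$ gives (18).

### D. Subspaces from Weak Side Information

Form $\widehat M_k$ in the same way as $M_k$, using $\mathcal P_{\Omega^1}T^\star/p'$ in place of $T^\star$. The difference $\widehat M_k-M_k$ is a sum of independent centered matrices, each with at most one nonzero entry. In Lemma 5 we may take $b\lesssim n/D$ and $\nu\lesssim n^2/D$. Thus $\|\widehat M_k-M_k\|_{\rm op}\lesssim n\sqrt{\ell/D}$ for all $k$, with probability at least $1-n^{-2}$.

Let $\Pi_k$ project onto the leading $R$ left singular vectors of $\widehat M_k$. Then $\|(I-\Pi_k)M_k\|_{\rm op}\le2\|\widehat M_k-M_k\|_{\rm op}$. The column space of $M_k$ lies in the mode-$k$ column space of $T^\star$ and has the same dimension, so the two spaces coincide. Consequently,

$$
\|(I-\Pi_k)\times_kT^\star\|\le\frac{2\mu\kappa}n\|\widehat M_k-M_k\|_{\rm op}\lesssim\sqrt{\ell/D}.
$$

This gives (18) for large $C'$. ∎
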